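# Dissipative super-behaviors: an exact criterion for ordinary and partial differential systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Selvaraj, Belur and Abdulrazak proposed calling a possibly uncontrollable behavior dissipative when it is contained in a controllable dissipative behavior. We determine exactly when such a super-behavior exists, for linear constant-coefficient systems in any number of independent variables and a constant nonsingular supply rate. As in their work, no sign is imposed on stored energy. Three conditions are together necessary and sufficient: a count of inputs, an orthogonality condition on lossless trajectories, and a sign condition along real hypersurfaces of frequencies. No strictness or restriction on the uncontrollable modes is assumed. When the conditions hold, dissipativity costs no more inputs than controllability alone.

For ordinary differential systems, the criterion says that a behavior is embeddable if and only if it has an observable storage function and satisfies the count of inputs. This equivalence fails for partial differential systems. For ordinary differential systems we also characterize orthogonality by embedding, and give a sufficient condition for a tall or autonomous behavior to consist of driven trajectories of a passive network.

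## 1 Introduction

A controllable linear system is dissipative when the total supply is non-negative along each compactly supported trajectory. An uncontrollable system has too few such trajectories for this test to describe it. The usual replacement asks for an *observable* storage function, that is, one expressed in the external variables and their derivatives. Its existence was studied in [6] for single-input single-output systems without imaginary uncontrollable modes, and in [10, 16] under unmixing and strictness assumptions. Hughes [8] characterized passive multiports without assuming controllability, in the case of one input per port. For partial differential equations, Pillai and Willems [13] developed the controllable theory. There, unobservable storage functions are sometimes unavoidable (see also [17]).

Selvaraj, Belur and Abdulrazak [16] suggested a definition that avoids storage functions: the system should lie inside a controllable dissipative one. They found constraints that this puts on the number of inputs. They left open which systems satisfy the definition, how it compares with the storage function definition, and how to check the corresponding notion of orthogonality. For autonomous ordinary differential systems the question is one of rational interpolation, and versions asking for a stable interpolant are classical [1, 14].

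Our main result, Theorem 3.2, characterizes embeddability for all linear constant-coefficient systems, ordinary or partial, and all constant nonsingular supply rates. With one independent variable, it shows that the two definitions differ only by an unavoidable count of inputs (Corollary 4.1). With several, an observable storage function and the count of inputs are still sufficient, but the storage function is no longer necessary.

There are two difficulties. The first is that undamped uncontrollable modes can have arbitrary Jordan structure, a known obstacle for non-strict Riccati inequalities [15]. For partial differential systems these modes fill hypersurfaces, along which the solution must be chosen rationally. The second is that clearing denominators in such a solution destroys controllability, which must be restored without violating a non-strict inequality. Besides real algebra, the proof draws on three known ideas: positive completion of partial matrices [7], extension of non-negative subspaces through contractions [11], and Bourbaki's construction of free submodules with torsion-free quotient [5].

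## 2 Preliminaries

This section fixes notation for behaviors and dissipativity, and collects the algebraic facts we use. Throughout, $\xi=(\xi_1,\dots,\xi_N)$, $\partial=(\partial_1,\dots,\partial_N)$ and $j=\sqrt{-1}$. *Generic* means outside a proper algebraic subset. A subset of $\mathbb C^N$ is *thin* if it lies in an algebraic set of dimension at most $N-2$. For $N=1$, thin means empty.

### 2.1 The behavioral approach

A behavior is a set $\mathfrak B=\ker R(\partial)\subseteq C^\infty(\mathbb R^N,\mathbb R^{\mathtt w})$, where $R$ is a matrix over $\mathbb R[\xi]$. A *law* of $\mathfrak B$ is a polynomial row that annihilates $\mathfrak B$. The laws form the row module $\mathcal M$ of $R$, and $\mathfrak B\subseteq\mathfrak B'$ if and only if $\mathcal M'\subseteq\mathcal M$ [9].

The behavior is controllable if and only if $\mathcal M$ is *saturated*: for polynomial $a$ and $f\ne0$, the relation $fa\in\mathcal M$ implies $a\in\mathcal M$ [12]. The controllable part $\mathfrak B_{\rm cont}$ corresponds to the saturation of $\mathcal M$. The number of inputs is $\mathtt m(\mathfrak B)=\mathtt w-\operatorname{rank}R$.

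For controllable $\mathfrak B$, put $\mu(\mathfrak B)=\mathtt m(\mathfrak B)$. Otherwise, let $\mu(\mathfrak B)$ be the least integer $k>\mathtt m(\mathfrak B)$ such that $\dim\ker R(\lambda)\le k$ outside a thin set. For $N=1$, both cases give
$$\mu(\mathfrak B)=\max_{\lambda\in\mathbb C}\dim\ker R(\lambda).$$
Every controllable $\mathfrak B'=\ker R'(\partial)$ containing $\mathfrak B$ satisfies
$$\mathtt m(\mathfrak B')\ge\mu(\mathfrak B).\tag{1}$$
Indeed, a finitely generated torsion-free module over a discrete valuation ring is free, so $\dim\ker R'(\lambda)=\mathtt m(\mathfrak B')$ outside a thin set. Moreover, $\mathtt m(\mathfrak B')=\mathtt m(\mathfrak B)$ forces $\mathcal M'=\mathcal M$ by saturation.

### 2.2 Quadratic differential forms and dissipativity

The substitution $\xi=j\omega$ embeds $\mathbb R(\xi)$ in $\mathbb F=\mathbb C(\omega)$. For a matrix $X$ over $\mathbb F$, let $X^*$ be its conjugate transpose for real $\omega$. Thus $X^*(\xi)=X^T(-\xi)$ over $\mathbb R(\xi)$. Inequalities between rational matrices refer to all real $\omega$ at which they are defined.

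Let $\Sigma$ be real, symmetric and nonsingular, with $\sigma_+$ positive and $\sigma_-$ negative eigenvalues. A controllable behavior is *$\Sigma$-dissipative* if $\int_{\mathbb R^N}w^T\Sigma w\ge0$ for all its compactly supported trajectories. An *observable storage function* for any behavior $\mathfrak B$ is a tuple of constant-coefficient quadratic forms $Q_1,\dots,Q_N$, in $w$ and finitely many derivatives, such that
$$\partial_1Q_1(w)+\dots+\partial_NQ_N(w)\le w^T\Sigma w\quad\text{for all }w\in\mathfrak B.$$

**Proposition 2.1** (see [13, 18]). *A controllable behavior $\ker R(\partial)$ is $\Sigma$-dissipative if and only if $x^*\Sigma x\ge0$ for all $x\in\mathbb F^{\mathtt w}$ with $Rx=0$. It then has at most $\sigma_+$ inputs. If also $N=1$, it has an observable storage function.*

### 2.3 Real primes

A *real prime* is an irreducible $p\in\mathbb R[\omega]$, taken up to a constant factor, that changes sign on $\mathbb R^N$. For $N=1$ these are the polynomials $\omega-\omega_0$. The complex zero sets of real primes are exactly the irreducible hypersurfaces in which the points with real $\omega$ are Zariski dense. Those points form a set of dimension $N-1$, and the fraction field $\kappa_0$ of $\mathbb R[\omega]/(p)$ is formally real [3, Theorem 4.5.1]. We call these hypersurfaces *real*.

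Write $\operatorname{ord}$ for the order of divisibility by $p$. The order of a vector is the least order of its entries. Put $\mathcal O_p=\{f\in\mathbb F:\operatorname{ord}f\ge0\}$.

An element of $\mathbb R(\omega)$ is *$p$-positive* if it equals $p^{2a}c$, where $a\in\mathbb Z$, $\operatorname{ord}c=0$, and the residue of $c$ is a sum of squares in $\kappa_0$. By Artin's theorem [3, Section 6.1], the last requirement means that $c>0$ at generic real zeros of $p$. We use three consequences.

- A sum of $p$-positive elements is $p$-positive, and its order is the least order of its terms.
- A nonzero non-negative rational function is $p$-positive.
- A $p$-positive element agrees with a sum of squares up to any prescribed order. To see this, lift the residue and truncate the binomial series for a square root.

### 2.4 Indefinite linear algebra

In proofs we take $\Sigma=\operatorname{diag}(I_{\sigma_+},-I_{\sigma_-})$ and write $w=(u,y)$ accordingly. A neutral vector in a non-negative subspace is orthogonal to that subspace. If the row space of a matrix is non-positive and has dimension $\sigma_-$, then its kernel is non-negative.

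If $X_+$ is injective and $X_+^*X_+\ge X_-^*X_-$, then
$$T=X_-(X_+^*X_+)^{-1}X_+^*\tag{2}$$
is a contraction with $TX_+=X_-$. It preserves the norm of exactly those vectors $X_+a$ for which $|X_-a|=|X_+a|$.

## 3 Embeddability of uncontrollable behaviors

The following definition is that of [16], with any number of independent variables allowed.

**Definition 3.1.** A behavior is *$\Sigma$-embeddable* if it is contained in a controllable $\Sigma$-dissipative behavior.

### 3.1 The main result and supporting lemmas

**Theorem 3.2.** *Let $\mathfrak B=\ker R(\partial)$ be a behavior in $N\ge1$ independent variables, and let $\Sigma$ be constant, symmetric and nonsingular. Then $\mathfrak B$ is $\Sigma$-embeddable if and only if the following three conditions hold.*

- **(I)** *$\mu(\mathfrak B)\le\sigma_+$.*
- **(O)** *If $z\in\mathbb R[\xi]^{\mathtt w}$ satisfies $Rz=0$ and $z^*\Sigma z=0$, then $z^*\Sigma$ is a law of $\mathfrak B$.*
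- **(F)** *If $p$ is a real prime, $k\ge1$, $x\in\mathbb C[\omega]^{\mathtt w}$, and $p^k$ divides $Rx$, then $x^*\Sigma x$ is $p$-positive or divisible by $p^k$.*

*In that case the controllable dissipative super-behavior can be chosen with exactly $\mu(\mathfrak B)$ inputs, the least number possible for any controllable super-behavior.*

**Remark.** Condition (O) concerns the trajectories $z(\partial)\ell$, with $\ell$ compactly supported, which absorb no net energy. It requires them to be $\Sigma$-orthogonal to every trajectory of $\mathfrak B$. For $k=1$, condition (F) says that plane waves at generic frequencies of a real hypersurface absorb non-negative average power. Larger $k$ accounts for repeated modes.

Let $\mathcal S$ be the finite set of real primes along whose hypersurfaces $R$ loses rank. We first reduce (F) to these primes.

**Lemma 3.3.** *Condition (F) holds if and only if $\mathfrak B_{\rm cont}$ is $\Sigma$-dissipative and (F) holds at each $p\in\mathcal S$.*

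**Proof.** Suppose $x$ is polynomial, $Rx=0$, and $x^*\Sigma x$ is negative at $\omega^0$. Then (F) fails at $p=\omega_1-\omega_1^0$.

Conversely, let $\mathfrak B_{\rm cont}$ be dissipative and $p\notin\mathcal S$. The Smith form of $R$ over $\mathcal O_p$ is $\operatorname{diag}(I,0)$. So if $p^k$ divides $Rx$, then $x\equiv x_0\pmod{p^k}$ for some $x_0\in\mathcal O_p^{\mathtt w}$ with $Rx_0=0$. Thus $x^*\Sigma x$ is congruent modulo $p^k$ to the non-negative function $x_0^*\Sigma x_0$. This gives (F) at $p$. $\square$

The next lemma is the central step. It turns scalar tests into a single positive matrix, using only rational operations.

**Lemma 3.4.** *Let $p$ be a real prime. Let $\Phi=\Phi^*$ and $D$ be $n\times n$ matrices over $\mathbb F$, with $D$ nonsingular. Suppose that $x^*\Phi x$ is $p$-positive whenever*
$$\operatorname{ord}(x^*\Phi x)<\operatorname{ord}x+\operatorname{ord}Dx.$$
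*Then, for some $Y$ over $\mathcal O_p$, the matrix $\Phi+D^*Y+Y^*D$ is congruent over $\mathbb F$ to a diagonal matrix with $p$-positive diagonal entries.*

**Proof.** Write $\mathcal O=\mathcal O_p$. A *lattice* is a free $\mathcal O$-submodule of $\mathbb F^n$ of rank $n$. Call $H=\Phi+D^*Y+Y^*D$ *admissible* if $Y$ is over $\mathcal O$, and write $H(x,y)=x^*Hy$. Every admissible $H$ satisfies
$$\operatorname{ord}\,(H-\Phi)(x,y)\ge\min(\operatorname{ord}Dx+\operatorname{ord}y,\ \operatorname{ord}x+\operatorname{ord}Dy).\tag{3}$$

*Step 1: construction of a lattice.* For $s\in\mathbb Z$, define
$$A_s=\{x:\operatorname{ord}Dx\ge-s-1\},\qquad B_s=\{x:\operatorname{ord}x\ge s\},\qquad L_s=A_s\cap B_s.$$
The $A_s$ increase, the $B_s$ decrease, and $pL_s=A_{s-1}\cap B_{s+1}\subseteq L_{s\pm1}$.

The lattice $L_s$ has a $\Phi$-orthogonal basis. Indeed, by polarization the least order of $\Phi(x,y)$ is attained with $x=y$, and this vector can be split off. By hypothesis, the diagonal entries of order less than $-1$ are $p$-positive. Replace the others by zero, and call the resulting form $\Phi_s$. Every nonzero value $\Phi_s(x,x)$ is $p$-positive. By (3), every admissible $H$ satisfies
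$$(H-\Phi_s)(L_s,L_s)\subseteq p^{-1}\mathcal O.\tag{4}$$
Since $p$-positive elements have even order,
$$J_s:=\{x\in L_s:\Phi(x,x)\in p^{-1}\mathcal O\}=\{x\in L_s:\Phi_s(x,x)\in\mathcal O\}.$$
There is no cancellation in the diagonal expansion of $\Phi_s(x,x)$. Hence $J_s$ is a lattice and $\Phi_s(J_s,J_s)\subseteq\mathcal O$. Any fixed lattice contains $L_s$ for large $|s|$, so $J=\sum_sJ_s$ is also a lattice.

*Step 2: two filtrations.* We claim that
$$J\cap L_s=J_s,\qquad J=(J\cap A_s)+(J\cap B_{s+1}).\tag{5}$$
The second identity is immediate. For the first, write $x\in J\cap L_s$ as $x_a+\dots+x_b$, with $x_r\in J_r$ and $a\le s\le b$. If $b>s$, then $x$ and all the other terms lie in $A_{b-1}$. Hence $x_b\in L_{b-1}$, so $x_b\in J_{b-1}$, and we can merge it with $x_{b-1}$. If $a<s$, we merge $x_a$ with $x_{a+1}$ in the same way. Repeating gives $x\in J_s$.

Let $\bar A_s$ and $\bar B_s$ be the images of $J\cap A_s$ and $J\cap B_s$ in the vector space $\bar J=J/pJ$. Two finite filtrations have a common adapted basis. So there are a basis $e_1,\dots,e_n$ and integers $a_i,b_i$ with
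$$\bar A_s=\operatorname{span}\{e_i:a_i\le s\},\qquad \bar B_s=\operatorname{span}\{e_i:b_i\ge s\}.$$
The second identity in (5) gives $a_i\le b_i$. It also gives the following lifting property:
$$\text{if }a\le b\le a+2,\text{ then each element of }\bar A_a\cap\bar B_b\text{ lifts to }J\cap A_a\cap B_b.\tag{6}$$
To prove it, take lifts $x'\in J\cap A_a$ and $x''\in J\cap B_b$. Write $x'-x''=py'+py''$ with $y'\in J\cap A_a$ and $y''\in J\cap B_{a+1}$. Then $x'-py'=x''+py''$ is the required lift.

*Step 3: entries that can be changed.* Let $H$ be admissible with $H(J,J)\subseteq p^{-r}\mathcal O$, where $r\ge0$. Let $h$ be the form induced by $p^rH$ on $\bar J$, and put $h_{il}=h(e_i,e_l)$. Call this entry *free* if
$$\max(a_i-b_l,\ a_l-b_i)\ge r-1.$$
We show that a free entry and its conjugate can be changed arbitrarily, without changing the other entries of $h$.

Suppose $a_i-b_l\ge r-1$. The $i$th coordinate functional vanishes on $\bar A_{a_i-1}$. Using a basis adapted to the two lattices $J$ and $A_{a_i-1}$, lift it to a row $\phi$ with $\phi J\subseteq\mathcal O$ and $\phi A_{a_i-1}\subseteq p\mathcal O$. Then $\phi\in p^{a_i+1}\mathcal O^{1\times n}D$. Likewise, using $B_{b_l+1}$, lift the $l$th coordinate functional to a row $\psi\in p^{-b_l}\mathcal O^{1\times n}$. For $c\in\mathcal O$, the matrix $cp^{-r}\phi^*\psi$ then equals $D^*Y$ with $Y$ over $\mathcal O$. Adding it and its adjoint to $H$ makes the desired change.

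*Step 4: removal of poles.* For $r\ge1$, we show that all entries that are not free vanish.

Let $r\ge2$ and let $h_{il}$ be non-free. There are $s\in[a_i,b_i]$ and $s'\in[a_l,b_l]$ with $|s-s'|\le r-2$. By (5) and (6), $e_i$ and $e_l$ have lifts $x\in J_s$ and $y\in J_{s'}$, and $p^{r-2}y\in J_s$. By (4), $H(x,p^{r-2}y)\in p^{-1}\mathcal O$. Thus $h_{il}=0$.

Let $r=1$. Being non-free now means $a_i<b_l$ and $a_l<b_i$. There are two cases.

- Suppose $a_i<b_i$ and $a_l<b_l$. Then $e_i,e_l\in\bar A_s\cap\bar B_{s+1}$ for $s=\max(a_i,a_l)$. By (6), each vector of this space has a lift $x$ with $\operatorname{ord}x+\operatorname{ord}Dx\ge0$. The hypothesis and (3) exclude $\operatorname{ord}H(x,x)=-1$. By polarization, $h$ vanishes on this space.
- Otherwise, by symmetry, take $a_i=b_i=s$. Then $a_l<s<b_l$. There are lifts $x\in J_s$ and $y\in J_s\cap pL_s$, and (4) gives $H(x,y)\in\mathcal O$. Again $h_{il}=0$.

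Setting the free entries to zero therefore lowers $r$ by one. Starting from $\Phi$, we reach an admissible $H$ with $r=0$.

*Step 5: positive completion.* Here positive definite means that each nonzero vector has as its value a nonzero sum of squares in $\kappa_0$.

The form $h$ is positive definite on $\bar A_{s-1}\cap\bar B_{s+1}$ for every $s$. Indeed, a nonzero vector there lifts to some $x\in J_s\cap pL_s$ with $x\notin pJ$. By (4), $H(x,x)\equiv\Phi_s(x,x)\pmod p$. If $\Phi_s(x,x)$ were divisible by $p$, it would be divisible by $p^2$, giving $x/p\in J_s$. Hence it is $p$-positive of order zero. None of the entries of $h$ on this subspace is free.

First take the indices with $b_i-a_i\ge2$, in increasing order of $a_i$. Suppose $h$ has been made positive definite on the span of the vectors preceding $e_i$. Those preceding $e_l$ for which $h_{il}$ is not free lie, together with $e_i$, in $\bar A_{a_i}\cap\bar B_{a_i+2}$. Let $e_i'$ be the orthogonal projection of $e_i$ onto the span of those $e_l$. For every other preceding $l$, set the free entry $h_{il}$ equal to $h(e_i',e_l)$. Then $e_i-e_i'$ is orthogonal to all preceding vectors and has positive value, so positive definiteness persists.

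For each remaining index, $h_{ii}$ is free. Choose these entries in turn so that the new Schur complement is $1$. Now $h$ is positive definite on $\bar J$. Gram–Schmidt gives an $H$-orthogonal basis of $J$ with $p$-positive values. $\square$

Suppose from now on that $\mathfrak B_{\rm cont}$ is dissipative. Let $W$ be the kernel of $R$ over $\mathbb R(\xi)$, and put
$$W_0=\{z\in W:z^*\Sigma z=0\},\qquad r_0=\dim W_0.$$
By Section 2.4, $W_0$ is the radical of $\Sigma$ on $W$. We next combine the local solutions.

**Lemma 3.5.** *Assume (O), (F) and $\mathcal S\ne\emptyset$. There is a matrix $Y$ over $\mathcal O_{\mathcal S}=\bigcap_{p\in\mathcal S}\mathcal O_p$ such that*
$$\Sigma+R^*Y+Y^*R\ge0.\tag{7}$$

**Proof.** The ring $\mathcal O_{\mathcal S}$ is a principal ideal domain. Choose a matrix $V$, invertible over it, whose first $r_0$ columns span $\mathbb FW_0$ and whose first $\mathtt m(\mathfrak B)$ columns span $\mathbb FW$. The row module of $RV$ is generated by the rows of some $[\,0\ \ 0\ \ D\,]$, with $D$ square and nonsingular.

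By (O), the first $r_0$ rows of $V^*\Sigma V$ belong to this module. A suitable term in $Y$ cancels these rows and the corresponding columns. It remains to treat the other two blocks:
$$\Phi=\begin{bmatrix}\Phi_{11}&\Phi_{12}\\ \Phi_{21}&\Phi_{22}\end{bmatrix},\qquad R_1=[\,0\ \ D\,].$$
Here $\Phi_{11}\ge0$ is nonsingular, and may be empty. Write $\sim$ for equality up to a term $R_1^*Y+Y^*R_1$ with $Y$ over $\mathcal O_{\mathcal S}$. We need a non-negative matrix equivalent to $\Phi$.

Put $t=\prod_{p\in\mathcal S}p$. Choose $k\ge1$ and $\ell\ge2k$ so that $t^kD^{-1}$ and $t^{\ell-2k}\Phi_{11}^{-1}$ are over $\mathcal O_{\mathcal S}$. A Hermitian matrix divisible by $t^k$ and with zero $(1,1)$ block is then equivalent to zero.

At each $p\in\mathcal S$, the pair $\Phi$, $\operatorname{diag}(t^\ell I,D)$ satisfies the hypothesis of Lemma 3.4. To check this, scale $x$ to have order zero, clear the denominators of $V\binom0x$, and apply (F). Lemma 3.4, approximation by sums of squares, and the Chinese remainder theorem now give
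$$\Phi\sim\Gamma^*\Gamma+\Delta,\qquad \Delta\equiv0\pmod{t^\ell},$$
for some rational $\Gamma$. By the preceding paragraph we may take $\Delta=\operatorname{diag}(\Delta_{11},0)$.

At generic real $\omega$, the eigenvalues of $\Phi_{11}^{-1}\Delta_{11}$ are real. Their absolute values are at most
$$\tau=t^{2k}+t^{-2k}\operatorname{tr}\big[(\Phi_{11}^{-1}\Delta_{11})^2\big].$$
Thus $\Delta_{11}+\tau\Phi_{11}\ge0$. Also $t^{2k}$ divides $\tau$, so $\tau\Phi\sim\operatorname{diag}(\tau\Phi_{11},0)$. Consequently
$$(1+\tau)\Phi\sim\Gamma^*\Gamma+\operatorname{diag}(\Delta_{11}+\tau\Phi_{11},0)\ge0.$$
Divide by $1+\tau$, which is a positive unit of $\mathcal O_{\mathcal S}$. $\square$

The last lemma produces controllability. It adapts Bourbaki's theorem to perturbations that must vanish on a prescribed set.

**Lemma 3.6.** *Let $\mathfrak B$ be uncontrollable. Let the rows of $R_0$ and $U$ be laws of $\mathfrak B$. Suppose $R_0$ has rank $r'$ and a saturated row module, $U$ has $r\ge1$ rows, and $r'+r\le\mathtt w-\mu(\mathfrak B)$. Let $0\ne\rho\in\mathbb R[\xi]$, and suppose $\binom{R_0}{U}$ has rank $r'+r$ somewhere on each irreducible component of $\{\rho=0\}\subset\mathbb C^N$. Then, for generic real constant $C$,*
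$$R_C=\begin{bmatrix}R_0\\ U+\rho\,CR\end{bmatrix}$$
*has rank $r'+r$ and defines a controllable super-behavior of $\mathfrak B$.*

**Proof.** Let $\Omega\subseteq\mathbb C^N$ be the set where $\rho\ne0$ and both $R$ and $R_0$ have their generic ranks. Fix $\lambda\in\Omega$. As $C$ ranges over complex matrices, the last $r$ rows of $R_C(\lambda)$ range over all $r$-tuples in the row space of $R(\lambda)$. Modulo the rows of $R_0(\lambda)$, that space has dimension at least $r+1$, so the dependent tuples have codimension at least two. By the theorem on dimensions of fibers, for generic $C$ the matrix $R_C$ has rank $r'+r$ on $\Omega$ outside a thin set.

The complement of $\Omega$ contains finitely many irreducible hypersurfaces. On each of them, some $C$ gives rank $r'+r$ at some point. If $\rho$ vanishes on the hypersurface, this is a hypothesis. If not, it follows because $\operatorname{rank}R(\lambda)\ge r'+r$ and $\operatorname{rank}R_0(\lambda)=r'$ outside a thin set. Hence, for generic real $C$, the rank of $R_C$ is $r'+r$ outside a thin set.

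Finally, suppose $fa=b_0R_0+b(U+\rho CR)$, with all terms polynomial and $f$ irreducible. The rank property forces $b$ to vanish on a dense subset of $\{f=0\}$. So $f$ divides $b$. Saturation for $R_0$ then shows that $a$ lies in the row module of $R_C$, which is therefore saturated. $\square$

## 4 Proof of the main result: Theorem 3.2

**If part.** By Lemma 3.3, $\mathfrak B_{\rm cont}$ is dissipative. We may therefore assume that $\mathfrak B$ is uncontrollable. We first construct a super-behavior with $\sigma_+$ inputs.

The rows $z^*\Sigma$, with $z\in W_0$ polynomial, form a saturated module of rank $r_0$. Let the rows of $R_0$ generate it. They are laws of $\mathfrak B$ by (O), and they are $\Sigma$-orthogonal to all laws of $\mathfrak B$. Put $r=\sigma_--r_0$, which is non-negative because $W_0$ is neutral. If $r=0$, then $\ker R_0(\partial)$ is controllable and dissipative, and we go directly to Step 5. Assume $r\ge1$.

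*Step 1: contractive rational laws.* We find a contraction $G$ over $\mathbb R(\xi)$ and a polynomial $d\in\mathbb R[\xi]$ such that
$$\text{the rows of }d\,[\,-G\ \ I\,]\text{ are laws of }\mathfrak B,\text{ and no real prime divides }d.\tag{8}$$

Let the columns of $\binom{M_+}{M_-}$ be a basis of $W$. Applying (2) to $M_\pm$ gives a contraction $G_0$; take $G_0=0$ if $W=0$. The rows of $[\,-G_0\ \ I\,]$ annihilate $W$, and $I-G_0^*G_0$ has nullity $r_0$. If $\mathcal S$ is empty, start with $G=G_0$.

Otherwise take $Y$ from Lemma 3.5, and define
$$X_+w=\begin{bmatrix}u\\ (R+\frac12Y)w\end{bmatrix},\qquad X_-w=\begin{bmatrix}y\\ (R-\frac12Y)w\end{bmatrix}.$$
Work at any real $\omega$ where $Y$ is defined. Inequality (7) says that $X_+^*X_+\ge X_-^*X_-$. In particular, $X_+w=0$ forces $u=y=0$. Form $T$ by (2) and partition it into blocks $T_{ab}$.

The matrix $I+T_{22}$ is invertible. Indeed, if $T_{22}b=-b$, then $T$ preserves the norm of $(0,b)$, and $T_{12}b=0$. So $(0,b)=X_+w$ with $u=y=0$, and $b=0$. Set
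$$G=T_{11}-T_{12}(I+T_{22})^{-1}T_{21}.$$
For $b=-(I+T_{22})^{-1}T_{21}u$ we have $T(u,b)=(Gu,-b)$. Hence $G$ is a contraction. Eliminating $(R+\frac12Y)w$ from $TX_+w=X_-w$ gives
$$[\,-G\ \ I\,]=2T_{12}(I+T_{22})^{-1}R.$$
The coefficient of $R$ is regular at each real point where $Y$ is regular. It is therefore over $\mathcal O_{\mathcal S}$.

In both cases, the rows of $[\,-G\ \ I\,]$ lie in the row module of $R$ over $\mathcal O_p$ for every real prime $p$. We have just proved this for $p\in\mathcal S$. For $p\notin\mathcal S$, the bounded matrix $G$ is over $\mathcal O_p$ and that row module is saturated.

Let $d_1,\dots,d_\nu$ generate the ideal of polynomials that multiply these rows into the row module of $R$ over $\mathbb C[\xi]$. No real prime divides all the $d_i$. Hence none divides $d=\sum d_i^*d_i$.

Finally, let a tilde denote conjugation of the coefficients in $\xi$. Since $\tilde G(j\omega)=\overline{G(-j\omega)}$, the matrix $\tilde G$ is also a contraction. Replacing $G$ by $(G+\tilde G)/2$ and $d$ by $d\tilde d$ gives (8).

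*Step 2: maximal strictness.* Choose $0\ne f\in\mathbb R[\xi]$ so that the rows of $f[\,-G_0\ \ I\,]$ are laws. Replace
$$G\ \text{ by }\ \frac{G+f^*fG_0}{1+f^*f},\qquad d\ \text{ by }\ d(1+f^*f).$$
This preserves (8). At generic real $\omega$, the new $G$ can preserve the norm of a vector only if $G_0$ does. Thus $I-G^*G$, and hence $I-GG^*$, has nullity at most $r_0$.

Put $E=[\,-G\ \ I\,]$. Its kernel is non-negative and contains $W_0$, so $R_0$ annihilates that kernel. Therefore $R_0=R_0^-E$, where $R_0^-$ consists of the last $\sigma_-$ columns of $R_0$. Since $R_0\Sigma R_0^*=0$, the left kernel of $I-GG^*$ is exactly the row space of $R_0^-$.

*Step 3: polynomial laws.* At real $\omega$ the rows of $R_0$ span a neutral space, so $R_0^-$ and $R_0$ have equal rank. This rank is $r_0$ outside a set of dimension at most $N-2$.

Let $P=C_0+\xi_1C_1$, with $C_0,C_1$ real $r\times\sigma_-$ matrices. Fix a real $\omega$ with $\omega_1\ne0$ at which $R_0^-$ has rank $r_0$. Then $P(j\omega)$ ranges over all complex matrices. The pairs $(C_0,C_1)$ for which $\binom{R_0^-}{P}$ has rank below $\sigma_-$ at this point have real codimension two. So, for generic $(C_0,C_1)$, the bad frequencies with $\omega_1\ne0$ form a set of dimension at most $N-2$. Generic $C_0$ also gives full rank somewhere on $\omega_1=0$.

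Fix such a $P$ and put $U=dPE$. The rows of $U$ are laws of $\mathfrak B$. The matrix $\binom{R_0}{U}$ has rank $\sigma_-$, and none of the finitely many irreducible hypersurfaces along which it loses rank is real. By Step 2, the polynomial matrix
$$Q=-U\Sigma U^*=d^*d\,P(I-GG^*)P^*$$
is non-negative and $\det Q\ne0$.

*Step 4: restoring controllability.* Let $\mathcal Z$ be the Zariski closure of $\{j\omega:\omega\text{ real},\ \det Q(j\omega)=0\}$. It is invariant under complex conjugation, and each hypersurface among its components is real. So there is a nonzero $\rho\in\mathbb R[\xi]$ that vanishes on $\mathcal Z$ but not identically on any hypersurface along which $\binom{R_0}{U}$ loses rank.

The real Nullstellensatz [3, Section 4.1] says that an even power of $\rho^*\rho$, plus a sum of squares, is a polynomial multiple of $\det Q$. Replacing $\rho$ by a power, we obtain constants $b\in\mathbb N$ and $c>0$ with
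$$|\rho|\le c\,\theta^{\,b}\lambda_{\min}(Q)\quad\text{for all real }\omega.\tag{9}$$
Here $\theta=c_0+|\omega|^2=c_0-\sum\xi_i^2$, and $c_0\ge1$ is chosen so that $\theta$ is coprime to $\rho$.

Consider $U_C=\theta^nU+\rho\,CR$. There are constants $b'\in\mathbb N$ and $c'>0$, independent of $n$, such that for $\|C\|\le1$,
$$\|U_C\Sigma U_C^*+\theta^{2n}Q\|\le c'\|C\|\,|\rho|\,\theta^{n+b'}.$$
Take $n=b+b'$. By (9), $U_C\Sigma U_C^*\le0$ for all sufficiently small $C$.

By (I), $r_0+r=\sigma_-\le\mathtt w-\mu(\mathfrak B)$. So Lemma 3.6 applies to $R_0$, $\theta^nU$ and $\rho$. For small generic $C$, the matrix $R'=\binom{R_0}{U_C}$ has rank $\sigma_-$ and defines a controllable super-behavior of $\mathfrak B$. Its row space is non-positive. By Section 2.4 and Proposition 2.1, this super-behavior is dissipative.

*Step 5: removing surplus inputs.* We now have a controllable dissipative super-behavior with $\sigma_+$ inputs. If $\mu(\mathfrak B)<\sigma_+$, apply Lemma 3.6 with its laws in place of $R_0$, and with $U=0$, $\rho=1$ and $r=\sigma_+-\mu(\mathfrak B)$. The result is controllable, contains $\mathfrak B$, and has $\mu(\mathfrak B)$ inputs. It is dissipative because it lies in a dissipative behavior. By (1), fewer inputs are impossible.

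**Only if part.** Let $\mathfrak B'=\ker R'(\partial)\supseteq\mathfrak B$ be controllable and dissipative. Condition (I) follows from (1) and Proposition 2.1.

A vector $z$ as in (O) is neutral in the non-negative space $\ker R'$. So $z^*\Sigma$ annihilates that space. By saturation, $z^*\Sigma\in\mathcal M'\subseteq\mathcal M$.

Finally, $\mathfrak B'$ satisfies (F) by Lemma 3.3, since $R'$ loses rank along no hypersurface. If $p^k$ divides $Rx$, then it divides $R'x$. Thus $\mathfrak B$ satisfies (F). $\square$

We can now compare the two definitions of dissipativity.

**Corollary 4.1.** *Let $\Sigma$ be constant, symmetric and nonsingular.*

1. *For every $N$, a behavior with an observable storage function and $\mu(\mathfrak B)\le\sigma_+$ is $\Sigma$-embeddable.*
2. *For $N=1$, a behavior is $\Sigma$-embeddable if and only if it has an observable storage function and $\dim\ker R(\lambda)\le\sigma_+$ for all $\lambda\in\mathbb C$.*

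**Proof.** The expression $w^T\Sigma w-\sum\partial_iQ_i(w)$ is a quadratic form in finitely many derivatives of $w$. It is non-negative on the subspace of values attained by trajectories, and the annihilator of that subspace consists of laws. It is therefore a sum of squares plus a sum of products in which one factor is a law. On passing to the frequency domain, the divergence disappears and we obtain
$$\Sigma=\Gamma^*\Gamma+R^*Y+Y^*R$$
with $\Gamma,Y$ over $\mathbb R[\xi]$. This gives (F). For $z$ as in (O) it gives $\Gamma z=0$, and hence $z^*\Sigma=z^*Y^*R\in\mathcal M$. Theorem 3.2 proves the first statement.

For the converse when $N=1$, restrict an observable storage function of the super-behavior to $\mathfrak B$, and use (I). $\square$

**Remark.** The main theorem of [16] provides an observable storage function when $N=1$, the uncontrollable modes are unmixed, and $\mathfrak B_{\rm cont}$ is dissipative and strictly so at infinity. These assumptions make $\mathcal S$ empty and $W_0$ zero. Adjoining $\sigma_-$ variables $e$, with law $e=0$ and added supply $e^Te$, secures (I). That theorem therefore follows from Theorem 3.2 and Corollary 4.1.

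## 5 Examples

In the first three examples the supply rate is $u^2-y^2$.

**Example 5.1.** Let $N=3$, $\Box=\partial_1^2-\partial_2^2-\partial_3^2$ and $\gamma\ne0$. Consider
$$\Box u=0,\qquad\Box y=0,\qquad\partial_1y=\gamma\,\partial_2u.$$
Here $\mathtt m=0$, $\mu=1$, and $\mathcal S$ consists of $p=\omega_1^2-\omega_2^2-\omega_3^2$. At generic zeros of $p$, the kernel of $R$ is spanned by $x=(\omega_1,\gamma\omega_2)$, and
$$x^*\Sigma x\equiv(1-\gamma^2)\omega_2^2+\omega_3^2\pmod p.$$
So the system is embeddable exactly when $|\gamma|\le1$. One controllable dissipative super-behavior is then $(\partial_1^2+\partial_2^2+\partial_3^2)y=2\gamma\,\partial_1\partial_2u$.

**Example 5.2.** Plane waves alone do not suffice in (F). Let $N=1$, $y=u+u'$ and $u^{(k)}=0$. The only bounded trajectories are constants, and their supply is zero. For $k=2$, the system lies in the controllable lossless behavior $2y-y'=2u+u'$. For $k=3$, the vector $x=(1,1+j\omega)$ has $Rx\equiv0\pmod{\omega^3}$ and $x^*\Sigma x=-\omega^2$. That system is not embeddable.

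**Example 5.3.** Let $u=0$ and let $y$ be constant. The supply is $-y^2$, while every divergence $\sum\partial_iQ_i(w)$ vanishes. So there is no observable storage function, and for $N=1$ there is no embedding. For $N\ge2$, the system lies in the controllable dissipative behavior $(\partial_1^2+\partial_2^2)y=2\partial_1\partial_2u$. Thus the second statement of Corollary 4.1 holds only for $N=1$.

**Example 5.4.** Let $N=1$, with variables $(v,i,e)$, supply $2vi+e^2$, and laws $v'+v=0$ and $e=0$. Conditions (I) and (F) hold. The vector $z=(0,1,0)$ violates (O), since $v=0$ is not a law. Hence (O) cannot be omitted.

## 6 Storage functions and orthogonality for ordinary differential systems

In this section and the next, $N=1$. A state space argument then gives a second construction, which preserves a prescribed storage function.

Take an observable input/state/output representation of $\mathfrak B$, with state $x\in\mathbb R^n$. Every observable storage function has the form $x^TKx$. Indeed, if it involved the input up to order $k$, the dissipation inequality would contain the arbitrary derivative of order $k+1$ linearly. The same argument applies to bilinear identities.

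Let $\mathcal V$ be the space of values of $(\dot x,x,w)$. Padding the state with zeros, regard it as a subspace of $\mathbb R^{2\bar n+\mathtt w}$ for some $\bar n\ge n$. For any subspace $\mathcal T$ of this space, let $\mathfrak B(\mathcal T)$ be the set of $w$ for which $(\dot x,x,w)\in\mathcal T$ has a solution $x$.

Call $\mathcal T$ *controllable* if $\pi_\lambda(z,x,w)=z-\lambda x$ maps its complexification onto $\mathbb C^{\bar n}$ for every $\lambda\in\mathbb C$. By the Hautus test, the system $(\dot x,x,w)\in\mathcal T$ is then controllable, and so is $\mathfrak B(\mathcal T)$.

For nonsingular $\bar K$, define
$$\langle(z_1,x_1,w_1),(z_2,x_2,w_2)\rangle=w_1^T\Sigma w_2-z_1^T\bar Kx_2-x_1^T\bar Kz_2.\tag{10}$$
The orthogonal complement of $\mathcal V$, on either side of this pairing, is controllable. Otherwise the complexification of $\mathcal V$ would contain a nonzero vector $(-\lambda x,x,0)$, contradicting observability.

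**Lemma 6.1.** *Let $\mathcal T$ be controllable, $k\ge\mu(\mathfrak B)$ and $k>\mathtt m(\mathfrak B)$. Then $\mathcal V$ and $e=\bar n+k-\dim\mathcal V$ generic vectors of $\mathcal T$ span a controllable subspace.*

**Proof.** By observability, the image of $\mathcal V$ under $\pi_\lambda$ has codimension $e-k+\dim\ker R(\lambda)$. This is at most $e$, with equality for only finitely many $\lambda$. For those $\lambda$, generic vectors of $\mathcal T$ fill the cokernel. For each other $\lambda$, the tuples that fail to fill it have codimension at least two. Their union over $\lambda$ lies in a proper algebraic set. $\square$

**Theorem 6.2.** *Let $N=1$, $\mathtt m(\mathfrak B)<\sigma_+$ and $\mu(\mathfrak B)\le\sigma_+$. Let $x^TKx$ be a storage function, and let $\bar K$ be any nonsingular symmetric $\bar n\times\bar n$ matrix with leading block $K$. Then there is a controllable $\mathcal V'\supseteq\mathcal V$, of dimension $\bar n+\sigma_+$, whose trajectories satisfy $\frac d{dt}x^T\bar Kx\le w^T\Sigma w$.*

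**Proof.** The form (10) has positive index $\bar n+\sigma_+$, and $\mathcal V$ is non-negative. Intersecting $\mathcal V^\perp$ with a maximal positive subspace gives a positive definite subspace of dimension at least $e=\bar n+\sigma_+-\dim\mathcal V$. Choose $e$ independent vectors in it and perturb them slightly and generically within $\mathcal V^\perp$. Together with $\mathcal V$ they span a non-negative subspace, which is controllable by Lemma 6.1. $\square$

Two controllable behaviors are *$\Sigma$-orthogonal* if $\int w_1^T\Sigma w_2=0$ on their compactly supported trajectories. This is equivalent to the existence of a bilinear differential form $L$ with
$$\tfrac d{dt}L(w_1,w_2)=w_1^T\Sigma w_2,\tag{11}$$
and it implies that their numbers of inputs sum to at most $\mathtt w$ (see [16, 18]). The next theorem answers the question on uncontrollable behaviors raised in [16, Section 8].

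**Theorem 6.3.** *Let $N=1$. Behaviors $\mathfrak B_1,\mathfrak B_2$ lie in a pair of $\Sigma$-orthogonal controllable behaviors if and only if (11) holds on $\mathfrak B_1\times\mathfrak B_2$ for some $L$, and $\mu(\mathfrak B_1)+\mu(\mathfrak B_2)\le\mathtt w$.*

**Proof.** Necessity follows by restriction and (1).

For sufficiency, suppose first that one behavior, say $\mathfrak B_1$, is controllable, with observable image representation $M$. Integrating (11) shows that $\mathfrak B_2\subseteq\ker(M^*\Sigma)(\partial)$. This last behavior is controllable and orthogonal to $\mathfrak B_1$.

Otherwise $\mu(\mathfrak B_i)>\mathtt m(\mathfrak B_i)$ for both $i$. Write $L=x_1^TKx_2$, pad both states to dimension $\bar n=n_1+n_2$, and take $\bar K=\begin{bmatrix}K&I\\ I&0\end{bmatrix}$ in (10). Then $\mathcal V_1\subseteq\mathcal V_2^\perp$.

Choose a generic $\mathcal V'$ between these spaces, of dimension $\bar n+\mu(\mathfrak B_1)$. Its complement $\mathcal V'^\perp$ is generic between $\mathcal V_2$ and $\mathcal V_1^\perp$, and has dimension at least $\bar n+\mu(\mathfrak B_2)$. Lemma 6.1 makes both controllable. Take image representations of the two state systems, with $w$-components $M_1,M_2$. Integrating (10) along compactly supported trajectories gives $M_1^*\Sigma M_2=0$. So $\mathfrak B(\mathcal V')$ and $\mathfrak B(\mathcal V'^\perp)$ are the required pair. $\square$

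## 7 RLC realizability

Realization of tall and autonomous port behaviors is raised in [16, Section 10]. Theorem 6.2 gives a sufficient condition for all their trajectories to be driven trajectories of a passive network.

**Corollary 7.1.** *Let $\mathfrak B$ be an ordinary differential behavior in $(v,i)\in\mathbb R^{2\ell}$, with $\mathtt m(\mathfrak B)<\ell$ and $\mu(\mathfrak B)\le\ell$. Suppose it has a storage function $x^TKx$ for the supply $v^Ti$, with $x$ an observable state and $K>0$. Then $\mathfrak B$ lies in the controllable part of the port behavior of a network of positive resistors, inductors and capacitors, ideal transformers and gyrators. For $\ell=1$, neither transformers nor gyrators are needed.*

**Proof.** Apply Theorem 6.2 with $\bar K=K$. For $\operatorname{Re}\lambda>0$, the complex vectors $(\lambda x,x,v,i)$ in $\mathcal V'$ form an $\ell$-dimensional space, on which
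$$\operatorname{Re}v^*i\ge2\operatorname{Re}\lambda\;x^*Kx.$$
Hence $v+i$ determines the vector, and $|v-i|\le|v+i|$. The controllable behavior $\mathfrak B(\mathcal V')$ therefore has a bounded-real rational scattering matrix. Every such matrix is realized by a network of the stated elements [2]. For one port, resistors, inductors and capacitors suffice [4]. The controllable part of the network's port behavior is $\mathfrak B(\mathcal V')$. $\square$

## 8 Concluding remarks

For linear constant-coefficient systems and constant nonsingular supply rates, embeddability in a controllable dissipative behavior is equivalent to (I), (O) and (F). For ordinary differential systems it amounts to an observable storage function together with the count of inputs, and orthogonality has a parallel description. For partial differential systems, uncontrollable modes of codimension at least two play no part in (F), which is why the two definitions separate.

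We have not treated supply rates containing derivatives, non-negative storage for partial differential systems, or transformerless synthesis with more than one port.
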